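\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newenvironment{pf}{\noindent{\bf Proof.}}{\hfill\rule{2mm}{2mm}\par\medskip}
\newenvironment{remark}{\noindent{\bf Remark.}}{\par\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cus}{\widehat{C}_{us}}
\newcommand{\Cas}{\widehat{C}_{as}}

\begin{document}

\title{Keyless User Secure Computation of a Sum Over Networks: Exact Capacity for Two Sources and Undecidability for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sink of a directed acyclic network computes the sum of $s$ independent uniform messages over a finite field, and a wiretapper who reads any $r$ edges must learn nothing about the sum. We study this user secure problem in the keyless form posed by Xu, Ge and Liu, where the messages have to hide one another. We give two thresholds $r_-\le r_+\le\frac43r_-$, defined by minimum cuts, such that the capacity equals the cut-set bound $\min\{C_{min},G_{min}-r\}$ for $r\le r_-$ and is zero for $r>r_+$. This determines the capacity of every network with two sources, and of every network when $r\le C_{min}$. We then show that the range between the thresholds has no computable answer. For every fixed field and every fixed $s\ge3$, no algorithm can tell from the network and $r$ whether the capacity is zero or equal to the cut-set bound. The same holds if a vanishing error probability and a vanishing leakage per symbol are allowed.
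\end{abstract}

\section{Introduction}
This paper concerns a network in which only the result of a computation is confidential. Several source nodes hold independent uniform messages, and one sink node wants their sum. Every edge carries one symbol per use. A wiretapper chooses at most $r$ edges, and his observation must be independent of the sum, although it may reveal individual messages. Xu, Ge and Liu \cite{XGL} call this condition \emph{user security}.

Unlike most notions of perfect secrecy, user security can hold without any random key, because each message is a one-time pad for the sum of the others. The keyless problem was singled out in \cite[Section V]{XGL}, which asks how the topology determines the existence of a code and the best rate. We answer both questions completely for two sources, and outside a window of security levels for any number of sources. Inside the window, we prove that both questions are undecidable from three sources on.

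\subsection{Related Works}
Without a wiretapper, the capacity for computing a sum is the smallest source-to-sink cut $C_{min}$ \cite{RD}. Guang, Bai and Yeung \cite{GBY} protect all the messages, and achieve the rate $C_{min}-r$ with random keys. Li and Li \cite{LL} protect only the sum, on edges of unlimited capacity. For unit edges, \cite{XGL} proves the upper bound $\min\{C_{min},G_{min}-r\}$, where $G_{min}$ is the smallest global cut, and leaves its tightness open. The same security condition is studied by Bai, Guang and Yeung \cite{BGY} as target-function security, and more general target and security functions are treated in \cite{XCG,ZF}. These three papers give upper and lower bounds in a model that allows private keys. The use of messages to mask each other goes back to weakly secure network coding \cite{BN}.

On the negative side, Chan and Grant \cite{CG2} and Huang et al.\ \cite{HHLK} reduce general network coding problems to secure network coding with random keys. Li \cite{Li} proves that the solvability of network coding is undecidable. K\"uhne and Yashfe \cite{KY} and Yashfe \cite{Ya} prove the same for entropic and almost entropic matroids, respectively. These results do not apply directly to our model. It has a single sink, a fixed linear target, a threshold wiretapper and no keys, and its version without a wiretapper is a minimum cut problem. Moreover, whether a code exists in our model does not depend on the edge capacities, so a reduction has to impose every constraint through the security condition.

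\subsection{Contributions and Organization}
All our theorems concern keyless codes for the sum over $\F_q$.
\begin{itemize}
\item The capacity is $\min\{C_{min},G_{min}-r\}$ for $r\le r_-$ and zero for $r>r_+$, where $r_-$ and $r_+$ are given in (\ref{thr}) and $r_+\le\frac43r_-$ (Theorems \ref{upper} and \ref{lower}).
\item For two sources both thresholds equal $\min\{C_{min},G_{min}/2\}$. For any number of sources the capacity is determined when $r\le C_{min}$. In particular, the bound of \cite{XGL} is tight in the whole range in which it was stated (Corollary \ref{exact}). The existence criterion stated there turns out to be sufficient but not necessary.
\item For fixed $q$ and fixed $s\ge3$, with the network and $r$ as input, it is undecidable whether the capacity is zero or equal to the cut-set bound. Hence the capacity cannot be approximated within any constant factor or additive constant. This also holds under asymptotic security (Theorem \ref{main}).
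\end{itemize}
The last result rests on a reduction from multiple-unicast network coding to three-source networks (Theorem \ref{red}), which is the main new construction of the paper.

Section \ref{s2} gives the model and the known results that we use. Section \ref{s3} bounds the security level, and Section \ref{s4} constructs optimal codes. Section \ref{s5} proves undecidability, and Section \ref{s6} concludes.

\section{Model and Preliminaries}\label{s2}
\subsection{Model and Secure Conditions}
A network $\N$ is a finite directed acyclic graph, possibly with parallel edges. Its nodes without incoming edges are the sources $S=\{\sigma_1,\dots,\sigma_s\}$, and every node has a path to the sink $\rho\notin S$. We write $In(v)$ and $Out(v)$ for the edges entering and leaving $v$, and $[m]=\{1,\dots,m\}$. For $A\subseteq S$, let $c(A)$ be the least number of edges whose removal separates $A$ from $\rho$, so $c(\emptyset)=0$. An edge set separating $S$ from $\rho$ is a \emph{global cut}. Put
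\[
C_{min}=\min_i c(\{\sigma_i\}),\qquad G_{min}=c(S).
\]

In an $(l,n)$ \emph{code}, the sources hold independent uniform messages $M_1,\dots,M_s\in\F_q^l$. Each edge $e$ carries $Y_e\in\F_q^n$. This is a deterministic function of $M_i$ if $e$ leaves $\sigma_i$, and of the edges entering its tail otherwise. The functions need not be linear. From $Y_{In(\rho)}$ the sink estimates
\[
Z=M_1+\cdots+M_s .
\]
The rate is $l/n$. Logarithms are to base $q$ unless another unit is named, so $H(Z)=l$.

A code is \emph{user secure} at level $r$ if the sink makes no error and $I(Z;Y_W)=0$ for every set $W$ of at most $r$ edges. The capacity $\Cus(\N,r)$ is the supremum of the rates of such codes.

A sequence of codes is \emph{asymptotically user secure} if both the error probability and $\max_{|W|\le r}I(Z;Y_W)/l$ tend to zero. The supremum of $\liminf l/n$ over such sequences is $\Cas(\N,r)$. An empty supremum is zero. Clearly $\Cus\le\Cas$.

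A set function is \emph{almost entropic} if it is a limit of joint entropy functions. These functions form a convex cone \cite{Ye}. Given an asymptotically user secure sequence, divide all joint entropies of the messages, $Z$ and the edge variables by $l$. The values lie in $[0,s]$, so they converge along a subsequence. The limit is almost entropic and keeps the independence and encoding relations of a code. By Fano's inequality, it also satisfies the decoding and security conditions exactly. Thus a converse that uses only Shannon inequalities applies to both models. In the limit, ``is a function of'' means that the conditional entropy is zero.

\subsection{Existing Bounds and Tools}
The cut-set bound of \cite{XGL} (see also \cite{BGY}) holds in both models:
\begin{equation}\label{cut}
\Cus(\N,r)\le\Cas(\N,r)\le\min\{C_{min},G_{min}-r\}\qquad(r\le G_{min}).
\end{equation}
Indeed, if $C$ separates $\sigma_i$ from $\rho$, then $Y_C$ and the other messages determine $M_i$, so $l\le n|C|$. If $G$ is a global cut and $W\subseteq G$ has $r$ edges, then $l=H(Z|Y_W)\le H(Y_{G\setminus W})\le n(|G|-r)$.

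In Section \ref{s5} we use the following two theorems.
\begin{theorem}[Bridson and Wilton \cite{BW}]\label{bw}
No algorithm decides whether a finitely presented group has a nontrivial finite quotient.
\end{theorem}
\begin{theorem}[Yashfe \cite{Ya}]\label{ya}
No algorithm decides whether the rank function of a finite matroid is almost entropic.
\end{theorem}
Theorem \ref{ya} is needed only for the undecidability of $\Cas$.

\section{An Upper Bound on the Security Level}\label{s3}
A small network already shows what can and cannot be done without keys.
\begin{example}\label{ex}
Let $q$ be odd, and join each of two sources to $\rho$ by two parallel edges. Then $C_{min}=2$ and $G_{min}=4$. For $M_1=(x_1,x_2)$ and $M_2=(y_1,y_2)$, send
\[
x_1,\quad x_2,\quad y_1+y_2,\quad y_1-y_2 .
\]
No two of these linear forms span a nonzero linear function of $M_1+M_2$. So the code is user secure at level $r=2$ and has rate $2$.

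At level $r=3$, rate $1$ is achievable with keys: each source splits its message into two random additive shares. Without keys there is no code. Some edge of $\sigma_2$ carries a nonconstant function of $M_2=Z-M_1$, and the wiretapper can read this edge after learning $M_1$ from the two edges of $\sigma_1$.
\end{example}

\begin{remark}
It is stated in \cite[Theorem 5.3]{XGL} that a code exists if and only if $r<\min\{C_{min},s\}$. The code above has $r=C_{min}=s$, so the condition is not necessary. A code with $r=C_{min}$ also appears in \cite[Example 1]{BGY}. The argument in \cite{XGL} uses $I(Y_W;Z)\ge I(Y_W;Z|M_2,\dots,M_s)$, which fails for $Y_W=M_1$ when $s\ge2$. The condition is sufficient, as Corollary \ref{exact} confirms.
\end{remark}

The attack in the example cuts off some sources and spends the remaining edges on the others. For $A\subsetneq S$ put $k_A=s-|A|$, and define
\begin{equation}\label{thr}
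r_+=\min_{A\subsetneq S}\Big\{c(A)+\Big(1-\frac1{k_A}\Big)G_{min}\Big\},\qquad
r_-=\min_{A\subsetneq S}\Big\{\frac{c(A)}{k_A}+\Big(1-\frac1{k_A}\Big)G_{min}\Big\}.
\end{equation}
The empty set is allowed, so $r_-\le r_+\le(1-1/s)G_{min}$.

\begin{theorem}\label{upper}
For every network, $r_+\le\frac43r_-$. If $r>r_+$, then $\Cus(\N,r)=\Cas(\N,r)=0$.
\end{theorem}
\begin{pf}
Let $A$ attain $r_-$, and write $\theta=1/k_A$. Then
\[
r_-=\theta\big(c(A)+(1-\theta)G_{min}\big)+(1-\theta)^2G_{min}\ge\big(\theta+(1-\theta)^2\big)r_+\ge\tfrac34r_+ .
\]

Now take a user secure code, or the limit of an asymptotically user secure sequence, and any $A\subsetneq S$. We show that $r\le c(A)+(1-1/k_A)G_{min}$. Let $C$ be a minimum cut separating $A$ from $\rho$, and let $D$ be a smallest set such that $C\cup D$ is a global cut. Then $|D|\le G_{min}$. Put $j=r-|C|$. We may assume $j>0$. Also $j<|D|$, because $Y_{C\cup D}$ determines $Z$.

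By minimality, every edge of $D$ lies on a path to $\rho$ that avoids $C$. So every path from $A$ to an edge of $D$ meets $C$. Hence $Y_D$ is a function of $Y_C$ and the messages outside $A$, and $H(Y_D|Y_C)\le k_Al$. By Han's inequality \cite{CT}, some $D'\subseteq D$ with $|D'|=j$ satisfies $H(Y_{D'}|Y_C)\ge\frac j{|D|}H(Y_D|Y_C)$. Security against $C\cup D'$ gives
\[
l=H(Z|Y_C,Y_{D'})\le H(Y_D|Y_C,Y_{D'})\le\Big(1-\frac j{|D|}\Big)k_Al .
\]
Thus $j\le(1-1/k_A)|D|$, as required.
\end{pf}

\section{Lower Bound}\label{s4}
We first build a linear code that hides enough dimensions from the wiretapper, without regard to the sum. We then change coordinates at the sources, in the spirit of \cite{CY,GBY}.

\begin{lemma}\label{twist}
Consider a linear network code over a finite extension $\F$ of $\F_q$, with inputs $X_1,\dots,X_s\in\F^l$ and $n$ symbols per edge. Let $T$ and $T_W$ be the linear maps from $X=(X_1,\dots,X_s)$ to the symbols on $In(\rho)$ and on $W$. Suppose that $T$ is injective on each of the $s$ input blocks, and that $\dim T(\ker T_W)\ge l$ whenever $|W|\le r$. Then there is a user secure code of rate $l/n$.
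\end{lemma}
\begin{pf}
Extending $\F$ preserves the hypotheses. If $\F$ is large enough, there is a linear map $\Phi$ into $\F^l$ that has rank $l$ on the image of each block and on each $T(\ker T_W)$. Indeed, each of these finitely many conditions holds outside the zero set of a nonzero polynomial in the entries of $\Phi$.

Write $\Phi TX=\sum_iN_iX_i$. The matrices $N_i$ are invertible. Let $\sigma_i$ use the input $X_i=N_i^{-1}M_i$, so that the sink obtains $\Phi TX=Z$. Given $Y_W$, the vector $X$ is uniform on a coset of $\ker T_W$, and $\Phi T$ maps this subspace onto $\F^l$. So $Z$ is uniform given $Y_W$. Finally, viewing $\F$ as a vector space over $\F_q$ preserves sums and the rate.
\end{pf}

A source with a small cut may need the full capacity of its edges, while the part of the input that provides secrecy should be spread thinly. We therefore run two separate layers on every edge.

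\begin{theorem}\label{lower}
If $r\le r_-$, then $\Cus(\N,r)=\Cas(\N,r)=\min\{C_{min},G_{min}-r\}$, and a linear code attains this rate.
\end{theorem}
\begin{pf}
Put $\tau=G_{min}-r\ge1$, $R=\min\{C_{min},\tau\}$ and $c_i=c(\{\sigma_i\})$. The hypothesis says that
\[
c(A)+\tau(s-|A|)\ge G_{min}\qquad\text{for all }A\subseteq S.
\]
Join a new node to each source by $\tau$ parallel edges and apply the max-flow min-cut theorem. We obtain $G_{min}$ edge-disjoint paths from $S$ to $\rho$, of which $p_i\le\min\{\tau,c_i\}$ start at $\sigma_i$.

Take $n=\tau$ and $l=R\tau$. On each edge, call $R$ symbols \emph{upper} and the other $\tau-R$ \emph{lower}. At $\sigma_i$, call $R\min\{\tau,c_i\}$ input coordinates upper and the rest lower. Consider the linear codes in which every node computes upper symbols only from upper symbols, and lower symbols only from lower symbols. The entries of $T$ are polynomials in the local coefficients \cite{KM}. Each of the following properties holds for some choice of the coefficients.
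\begin{itemize}
\item For a given $i$, the map $T$ is injective on the $i$-th block. To see this, route the block along $c_i$ edge-disjoint paths. There are at most $Rc_i$ upper coordinates. If there are lower coordinates, their number is $R(\tau-c_i)\le(\tau-R)c_i$, since $R\le c_i$.
\item The map $T$ has rank at least $RG_{min}$ on the space $\mathcal X$ of inputs whose lower coordinates vanish. To see this, route $R$ upper coordinates along each of the $G_{min}$ paths. Source $\sigma_i$ has the $Rp_i$ upper coordinates that are needed.
\end{itemize}
Each property follows from the nonvanishing of a minor that is a nonzero polynomial. So all of them hold simultaneously for some choice over a large extension field.

If $|W|\le r$, then $\mathcal X\cap\ker T_W$ has codimension at most $Rr$ in $\mathcal X$. Its image under $T$ therefore has dimension at least $RG_{min}-Rr=l$. Lemma \ref{twist} gives a code of rate $R$, and (\ref{cut}) is the converse.
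\end{pf}

\begin{corollary}\label{exact}
The following hold for both $\Cus$ and $\Cas$.
\begin{enumerate}
\item If $s=2$, the capacity is $\min\{C_{min},G_{min}-r\}$ for $r\le\min\{C_{min},G_{min}/2\}$, and zero otherwise.
\item If $r\le C_{min}$, the capacity is $\min\{C_{min},G_{min}-r\}$ for $r\le(1-1/s)G_{min}$, and zero otherwise.
\item If $r<\min\{C_{min},s\}$, the capacity is $\min\{C_{min},G_{min}-r\}$.
\end{enumerate}
\end{corollary}
\begin{pf}
For $s=2$, both thresholds equal $\min\{C_{min},G_{min}/2\}$. For 2), every nonempty $A$ contributes at least $C_{min}$ to both minima in (\ref{thr}), and $A=\emptyset$ contributes $(1-1/s)G_{min}$. In 3), both $s$ and $G_{min}$ are at least $r+1$, so $(1-1/s)G_{min}\ge r$.
\end{pf}

\section{Undecidability for Three Sources}\label{s5}
We now show that the gap between $r_-$ and $r_+$ cannot be closed.

\begin{theorem}\label{main}
Fix a prime power $q$ and an integer $s\ge3$. Consider pairs $(\N,r)$, where $\N$ has $s$ sources and $r<G_{min}$, that are promised to satisfy
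\[
\Cus(\N,r)=0\qquad\text{or}\qquad\Cus(\N,r)=\min\{C_{min},G_{min}-r\}.
\]
No algorithm decides which case holds, even if the second value is promised to exceed any fixed constant. The same statement holds with $\Cas$ in place of $\Cus$.
\end{theorem}

\subsection{A Reduction from Multiple Unicast}
A \emph{multiple-unicast network} $\U$ with $k$ sessions is a directed acyclic graph with distinct nodes $a_1,\dots,a_k$ and $t_1,\dots,t_k$. No edge enters an $a_j$ and none leaves a $t_j$. Any other node without incoming or without outgoing edges is useless, and we delete such nodes repeatedly. In a \emph{solution}, $a_j$ holds a message $x_j$, every edge is a function of the inputs of its tail, and $x_j$ is a function of the edges entering $t_j$. We use four kinds of solution.
\begin{itemize}
\item In a \emph{linear solution}, messages and edges take values in $\F_q^d$ for some $d\ge1$, and all maps are linear.
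\item $\U$ is \emph{nearly solvable} if for every $\delta>0$ it has a solution with messages in $\F_q^d$ and edges in $\F_q^{d'}$, where $1\le d\le d'\le(1+\delta)d$.
\item In an \emph{entropic solution}, the messages are independent and uniform on alphabets of a common finite size $\omega\ge2$, and every edge has entropy at most $\log\omega$.
\item A \emph{limit solution} is an almost entropic function on the messages and edges in which the messages are independent with entropy $1$, the edges have entropy at most $1$, and the required dependences hold.
\end{itemize}
Adding a session that consists of one edge changes none of these properties. So we may take $k$ even and as large as we like.

\begin{theorem}\label{red}
Given $\U$ with an even number $k$ of sessions and given $s\ge3$, one can construct an $s$-source network $\N$ and a level $r$ with $\min\{C_{min},G_{min}-r\}=k/2$ such that the following hold for every $q$.
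\begin{enumerate}
\item If $\U$ has a linear solution, then $\Cus(\N,r)=k/2$.
\item If $\U$ is nearly solvable, then $\Cas(\N,r)=k/2$.
\item If $\Cus(\N,r)>0$, then $\U$ has an entropic solution in which $\omega$ is a power of the characteristic of $\F_q$.
\item If $\Cas(\N,r)>0$, then $\U$ has a limit solution.
\end{enumerate}
\end{theorem}

We describe the network for $s=3$. Add to $\U$ the nodes $\sigma_1,\sigma_2,\sigma_3,\rho,u$, and $w_j,w'_j$ for $j\in[k]$. Let $\sigma(j)=\sigma_1$ for $j\le k/2$, and $\sigma(j)=\sigma_2$ otherwise. Add a set $C_0$ of $k/2$ parallel edges $\sigma_3\to u$. For each $j\in[k]$, add
\begin{itemize}
\item one edge $\sigma(j)\to a_j$, and a set $Q_j$ of $k+1$ parallel edges $\sigma(j)\to t_j$;
\item edges $a_j\to w_j$ and $u\to w_j$, and an edge $e_j:w_j\to w'_j$;
\item edges $w'_j\to t_j$ and $w'_j\to\rho$;
\item a set $P_j$ of $k+1$ parallel edges $t_j\to\rho$.
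\end{itemize}
Write $P=\bigcup_jP_j$, $Q=\bigcup_jQ_j$, $C_1=\{e_1,\dots,e_k\}$ and $O=Out(\sigma_1)\cup Out(\sigma_2)$. Put
\begin{equation}\label{par}
b=\frac{k(k+2)}2,\qquad r=\frac{k(k+3)}2=|C_0|+b=|C_1|+\frac{|P|}2 .
\end{equation}
Both $O$ and $In(\rho)$ have $2b$ edges, and the edges of $O$ extend to edge-disjoint paths to $\rho$. So $G_{min}=2b$ and $C_{min}=c(\{\sigma_3\})=k/2$, and the cut-set bound is $k/2$.

The idea is that the wiretapper can cut off $\sigma_3$ in two ways, at $C_0$ or at $C_1$, and both attacks are exactly at the threshold. The first limits $P_j$ to $k+1$ units of entropy given $Y_{C_0}$. The second requires $k+2$ units on $P_j$ given $Y_{C_1}$. These demands are compatible only if $t_j$ can strip $x_j$ from $e_j$, and for that it must obtain $x_j$ through $\U$.

\medskip
\begin{pf}
We treat $s=3$ first.

\emph{Part 1.} Take a linear solution. By running copies in parallel, we may assume that $k(k+1)/2$ divides $d$. Call $d$ symbols a \emph{unit}. Each source has an input of $b$ units, so $l=bd$.

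The sources $\sigma_1$ and $\sigma_2$ send one input unit on each outgoing edge. Let $x_j$ be the unit sent to $a_j$, and run the given solution on $\U$. The input of $\sigma_3$ consists of units $K_j$ and $L_{ij}$, for $j\in[k]$ and $i\in[k/2]$. Cut each $K_j$ into equal pieces $K_{j,i,\nu}$, for $i\in[k/2]$ and $\nu\in[k+1]$. The rest of the code is as follows.
\begin{itemize}
\item The $i$-th edge of $C_0$ carries $K_{j,i,\nu}$ and $L_{ij}$ for all $j$ and $\nu$. The unit $L_{ij}$ continues only along $u\to w_j\to w'_j\to\rho$.
\item Node $w_j$ receives $K_j$ from $u$ and $x_j$ from $a_j$. It sends $x_j+K_j$ through $e_j$ to both $t_j$ and $\rho$.
\item Node $t_j$ decodes $x_j$ from $\U$ and so obtains $K_j$. The $\nu$-th edge of $P_j$ carries the unit from the $\nu$-th edge of $Q_j$, together with $K_{j,i,\nu}$ for all $i$.
\end{itemize}
No edge carries more than $k+2$ units, and $b/(k+2)=k/2$. The sink recovers all the inputs.

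We claim that any set $W$ of at most $r$ edges carries at most $2b$ units of distinct symbols. Put $\alpha=|W\cap C_0|/|C_0|$ and $\gamma=|W\cap P|/|P|$, and let $\eta$ be the number of units $L_{ij}$ that avoid $W$. The pieces $K_{j,i,\nu}$ seen on $W\cap(C_0\cup P)$ amount to $k(\alpha+\gamma-\alpha\gamma)$ units. Apart from these pieces and the $L_{ij}$, an edge of $C_0$ carries nothing and every other edge carries one unit. Since $|W|\le b+k/2$ and $b=k+k^2/2$, the total is at most
\begin{equation}\label{count}
\Big(|W|-\frac{\alpha k}2\Big)+k(\alpha+\gamma-\alpha\gamma)+\Big(\frac{k^2}2-\eta\Big)\le2b+k(1-\alpha)\Big(\gamma-\frac12\Big)-\eta .
\end{equation}
This is at most $2b$ if $\alpha=1$ or $\gamma\le1/2$. Otherwise, (\ref{par}) shows that $W$ has fewer than $k$ edges outside $P$. So $W$ misses one of the $k$ edge-disjoint paths $u\to w_j\to w'_j\to\rho$, as well as an edge of $C_0$, and hence $\eta\ge1$. By (\ref{par}) we also have $\gamma-1/2\le1/(k+1)$. So (\ref{count}) is again at most $2b$.

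Thus $T$ is injective and $\dim\ker T_W\ge3l-2l=l$. Lemma \ref{twist} and (\ref{cut}) give Part 1.

\emph{Part 2.} Use the same code with a solution of $\U$ whose edges carry at most $1+\delta\le2$ units, and take $d$ large. The rate is still $k/2$, and the sink still recovers the whole input $X$. By (\ref{count}), $Y_W$ takes at most $q^{(s-1)l+r\delta d}$ values.

We replace Lemma \ref{twist} by privacy amplification \cite{BBCM}. Choose invertible $l\times l$ matrices $N_i$ independently and uniformly, and put $X_i=N_i^{-1}M_i$, so that $Z=\sum_iN_iX_i$. Two distinct values of $X$ give the same $Z$ with probability at most $1/(q^l-1)\le2q^{-l}$. Averaged over the matrices and over $Y_W$, the collision probability of $Z$ given $Y_W$ is therefore at most
\[
2q^{-l}+q^{(s-1)l+r\delta d}\,q^{-sl}\le3q^{-l+r\delta d}.
\]
Entropy is at least minus the logarithm of the collision probability. By Jensen's inequality, the mean of $I(Z;Y_W)$ over the matrices is at most $r\delta d+2$. So for some fixed matrices, the sum of $I(Z;Y_W)$ over all wiretap sets is at most $r\delta d+2$ times their number. Divide by $l=bd$, and let $\delta\to0$ and $d\to\infty$. This proves Part 2.

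\emph{Parts 3 and 4.} Take a user secure code of any rate, or the limit of an asymptotically user secure sequence. Measure entropy in units of $l/b$, so that $H(M_i)=H(Z)=b$.

\emph{Claim.} Let $C$ and $D$ be edge sets with $|D|=2h$, where $h=r-|C|\ge1$. Suppose that $Z$ is a function of $(Y_C,Y_D)$ and that $H(Y_D|Y_C)\le2b$. Then, given $Y_C$, the edges of $D$ are independent and each has entropy $b/h$.

To prove this, split $D$ into any two sets $D'$ and $D''$ of size $h$, and condition throughout on $Y_C$. Security gives $H(Y_{D''}|Y_{D'})\ge H(Z|Y_{D'})=b$, and likewise $H(Y_{D'}|Y_{D''})\ge b$. These two entropies and $I(Y_{D'};Y_{D''})$ add up to $H(Y_D)\le2b$. So the two halves are independent, and each has entropy $b$. In particular, each edge is independent of any $h-1$ others. Hence the edges within a half, and then all the edges, are mutually independent. Any $h$ of their entropies add up to $b$, so all are equal. This proves the claim.

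The claim applies to $(C,D)=(C_0,O)$, $(C_0,In(\rho))$ and $(C_1,P)$. In each case $C\cup D$ is a global cut, and $Y_D$ is a function of $(Y_C,M_1,M_2)$. Since $Y_{C_0}$ is independent of $Y_O$, the first case shows that the edges of $O$ are independent with entropy $1$. The other two cases give
\begin{equation}\label{two}
H(Y_{P_j}|Y_{C_0})=k+1,\qquad H(Y_{P_j}|Y_{C_1})=2b/k=k+2 .
\end{equation}

Let $x_j$ be the variable on $\sigma(j)\to a_j$. The edges of $\U$ are computed from $x_1,\dots,x_k$ according to the graph of $\U$. We first bound their entropies. Let $e$ be an edge of $\U$, and let $W$ consist of $e$, $C_0$ and $b-1$ edges of $Q$. These three parts are independent. Both $Y_W$ and $Z$ are functions of $(Y_{C_0},Y_O)$. Therefore
\[
b=H(Z|Y_W)\le H(Y_O|Y_W)=2b-(b-1)-H(Y_e),
\]
that is, $H(Y_e)\le1$.

Next we check the demands. Let $E_j$ be the set of edges of $\U$ entering $t_j$. The variable $Y_{e_j}$ is a function of $(x_j,Y_{C_0})$, and $Y_{P_j}$ is a function of $(Y_{E_j},Y_{Q_j},Y_{e_j})$. By (\ref{two}),
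\begin{align*}
1&\le H(Y_{P_j}|Y_{e_j})-H(Y_{P_j}|x_j,Y_{C_0})=I(Y_{P_j};x_j,Y_{C_0}|Y_{e_j})\\
&\le I(Y_{E_j},Y_{Q_j};x_j,Y_{C_0}|Y_{e_j})\\
&\le I(Y_{E_j},Y_{Q_j};x_j,Y_{C_0})=I(Y_{E_j};x_j).
\end{align*}
The last inequality holds because $Y_{e_j}$ is a function of $(x_j,Y_{C_0})$. The last equality holds because $Y_{C_0}$, $Y_{Q_j}$ and $(x_1,\dots,x_k)$ are independent. As $H(x_j)=1$, the message $x_j$ is a function of $Y_{E_j}$. This proves Part 4.

For an actual code, $H(Y_O)=H(M_1,M_2)$ shows that $Y_O$ is uniform on a set of size $q^{2l}$. Its $2b$ coordinates are independent and have equal entropy. So each is uniform on a set of size $\omega$, where $\omega^{2b}=q^{2l}$. This proves Part 3.

\emph{More sources.} For $s>3$, join each of $\sigma_4,\dots,\sigma_s$ to $\rho$ by $k/2$ new edges, and raise $r$ by the number of new edges. The cut-set bound is unchanged. In Parts 3 and 4, add all new edges to $C_0$ and to $C_1$; the proof is then the same. In Parts 1 and 2, each new edge carries $k+2$ input units. A wiretapper who omits $j$ new edges loses $j(k+2)$ units, and gains at most as much from $j$ further old edges. So he sees at most $(s-1)b$ units, or $(s-1)b+r\delta$ in Part 2, and the same arguments apply.
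\end{pf}

\subsection{Networks from Groups and Matroids}
Parts 1 and 3 of Theorem \ref{red} involve different kinds of solution, as do Parts 2 and 4. So we need undecidable families on which the two kinds agree. We build them from known devices: the butterfly of Dougherty and Zeger \cite{DZ}, the encoding of groups by partial Dowling geometries \cite{KY} (see also \cite{Li}), and the encoding of entropy functions by networks \cite{CG1}.

A \emph{circuit} consists of messages, an ordered list of wires, and demands. Each wire is computed from a prescribed set of messages and earlier wires. Each demand asks for a message from a prescribed set of messages and wires. The four kinds of solution are defined as before, with wires in place of edges, and we measure entropy in units of one message.

A circuit in which every message is demanded exactly once gives a multiple-unicast network. Take a node for each message and each demand, take an edge with two new endpoints for each wire, and join these as the prescribed sets indicate. Solutions of each kind pass from the circuit to the network by copying, and back by restriction.

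Let $U$ be a wire, let $D$ and $J$ be sets of messages and wires, and let $X$ be a set of $|J|+1$ messages. The operation $\mathrm{Test}(U,D;X,J)$ adds
\begin{itemize}
\item a message $z$, a wire $F$ computed from $\{U,z\}$, and a wire $F'$ computed from $D$;
\item a demand for $z$ from $\{F,F'\}$, and a demand for each message of $X$ from $\{F,z\}\cup J$.
\end{itemize}

\begin{lemma}\label{test}
In an entropic or limit solution of the enlarged circuit, $U$ is a function of $D$, and $X$ is a function of $\{U\}\cup J$. Conversely, take a solution of the original circuit with these two properties, with messages in $\F_q^d$ and wires in $\F_q^{d'}$, $d'\ge d$. It extends to the enlarged circuit, and the extension is linear if the solution is.
\end{lemma}
\begin{pf}
The new demands give $|J|+1=H(X|z)\le H(F|z)+|J|$. So $H(F|z)\ge1\ge H(F)$, and $F$ is independent of $z$. Hence
\[
1=H(z|F)=I(z;F'|F)=H(F'|F)-H(F'|F,z).
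\]
Thus $H(F')=1$, and $F'$ is a function of $(F,z)$, hence of $(U,z)$. Since $z$ is independent of $(U,F')$, the wire $F'$ is a function of $U$. As $H(U)\le1=H(F')$, the wire $U$ is in turn a function of $F'$, hence of $D$. Similarly, $X$ is a function of $(U,z,J)$, hence of $(U,J)$.

For the converse, pad $z$ with zeros and put $F=U+z$ and $F'=U$. A linear map that is a function of other linear maps is a linear function of them, so linearity is preserved.
\end{pf}

Suppose that a message $x$ is demanded from both $D_1$ and $D_2$. Delete these two demands, add a wire $U$ computed from $D_1$, and apply $\mathrm{Test}(U,D_2;\{x\},\emptyset)$. By Lemma \ref{test}, entropic and limit solutions still meet the deleted demands. Linear solvability and near solvability are preserved, by taking $U=x$. The step lowers the number of demands for $x$ by one, and the new message is demanded once. So it suffices to construct circuits in which every message is demanded at least once.

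\begin{lemma}\label{group}
From a finite presentation of a group $\Gamma$ one can construct a multiple-unicast network $\U_\Gamma$ with the following properties.
\begin{enumerate}
\item If $\Gamma$ has a representation on some $\F_q^d$, $d\ge1$, in which no nonzero vector is fixed by all of $\Gamma$, then $\U_\Gamma$ has a linear solution.
\item An entropic solution of $\U_\Gamma$ with alphabet size $\omega$ yields an action of $\Gamma$ on $\omega$ points in which exactly one point is fixed by all of $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{pf}
Add generators for the identity $1$, for the inverses of the generators, and for the prefixes of the relators. We obtain a finite generating set $\Sigma$ with relations of the form $gh=g'$. Include the relations $1g=g$ and $g1=g$ for all $g\in\Sigma$.

Take messages $x_1,x_2,x_3$. For $g\in\Sigma$ and $i<j$, take a wire $U_g^{ij}$ computed from $\{x_i,x_j\}$, and demand each of these two messages from the wire and the other message. Demand $x_2$ from $\{U_g^{12}:g\in\Sigma\}$. For each relation $gh=g'$, apply
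\[
\mathrm{Test}\big(U_{g'}^{13},\{U_g^{12},U_h^{23}\};\{x_1,x_3\},\{x_3\}\big).
\]

For 1), put $U_g^{ij}=x_i-gx_j$. Then $U_{g'}^{13}=U_g^{12}+gU_h^{23}$ for each relation. The vectors $U_1^{12}-U_g^{12}=(g-1)x_2$ determine $x_2$, because no nonzero vector is fixed.

For 2), identify the three alphabets with one set $\Omega$, and choose a point $0\in\Omega$. The demands give $H(U_g^{ij}|x_j)\ge1\ge H(U_g^{ij})$. So $U_g^{ij}$ is independent of $x_j$, and likewise of $x_i$. The value $U_g^{ij}(0,0)$ therefore occurs with every value of either argument, and it then determines the other argument. Hence there is a unique permutation $\pi_g^{ij}$ of $\Omega$ with
\[
U_g^{ij}\big(\pi_g^{ij}(y),y\big)=U_g^{ij}(0,0)\qquad\text{for all }y\in\Omega,
\]
and it fixes $0$.

Let $gh=g'$ be a relation. The inputs $(\pi_g^{12}\pi_h^{23}(y),\pi_h^{23}(y),y)$ and $(0,0,0)$ agree on $U_g^{12}$ and $U_h^{23}$. By Lemma \ref{test} they agree on $U_{g'}^{13}$, so $\pi_{g'}^{13}=\pi_g^{12}\pi_h^{23}$. In particular $\pi_g^{13}=\pi_g^{12}\pi_1^{23}=\pi_1^{12}\pi_g^{23}$ for all $g$. Substituting gives $\pi_{g'}^{12}=\pi_g^{12}(\pi_1^{12})^{-1}\pi_h^{12}$. So $g\mapsto\pi_g^{12}(\pi_1^{12})^{-1}$ defines an action of $\Gamma$ that fixes $0$.

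If $\pi_1^{12}(y)$ is fixed by $\Gamma$, then $\pi_g^{12}(y)=\pi_1^{12}(y)$ for all $g$. The inputs $(\pi_1^{12}(y),y)$ and $(0,0)$ then agree on every $U_g^{12}$, and the demand for $x_2$ forces $y=0$.
\end{pf}

\begin{lemma}\label{matroid}
From a nonempty finite matroid without loops one can construct a multiple-unicast network that is nearly solvable if the rank function is almost entropic, and has no limit solution otherwise.
\end{lemma}
\begin{pf}
Let the matroid have rank $m$. Take a set $X$ of $m$ messages, and for each element $v$ take a wire $U_v$ computed from $X$. Write $U_I=\{U_v:v\in I\}$. Apply $\mathrm{Test}(U_v,U_I;X,U_{B\setminus\{v\}})$ for every basis $B$, every $v\in B$, and every set $I$ whose closure contains $v$.

In a limit solution, $U_B$ determines $X$ for every basis $B$. So $H(U_B)=m$, and $H(U_I)=|I|$ for every independent set $I$. Every set is determined by a maximal independent subset. Hence $H(U_I)$ is the rank of $I$ for all $I$, and the rank function is almost entropic.

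Conversely, suppose that the rank function is almost entropic, and fix a small $\epsilon>0$. Choose finite random variables $(\xi_v)$ with rational probabilities whose joint entropies are within $\epsilon$ of the ranks. Consider the arrays with one row for each $v$ and $N$ columns, whose columns have exactly this empirical distribution. For suitable large $N$, the method of types \cite{CK} gives three facts:
\begin{itemize}
\item there are at least $q^{N(m-2\epsilon)}$ arrays;
\item each row takes at most $q^{N(1+\epsilon)}$ values;
\item if $v$ is in the closure of $I$, then row $v$ takes at most $q^{2N\epsilon}$ values once the rows in $I$ are given.
\end{itemize}
Put $d=\lfloor N(1-2\epsilon)\rfloor$, and map the message tuples injectively to arrays. For each pair $(I,v)$ as in the third fact, record the index of row $v$ among its possible values given the rows in $I$. Let $U_v$ consist of row $v$ and the list of all these indices.

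Then $U_I$ determines $U_v$ whenever $v$ is in the closure of $I$, and $U_B$ determines $X$ for every basis $B$. Each wire takes at most $q^{N(1+O(\epsilon))}$ values, where the constant depends only on the matroid. Apply Lemma \ref{test} and let $\epsilon\to0$.
\end{pf}

\subsection{Proof of Theorem \ref{main}}
\begin{pf}
Suppose that an algorithm exists for $\Cus$. We use it to decide whether a finitely presented group $\Gamma$ has a nontrivial finite quotient. First compute the abelianization of $\Gamma$. If it is nontrivial, the answer is yes. Otherwise $\Gamma$ is perfect, and we apply Theorem \ref{red} to $\U_\Gamma$, padded to a large even number $k$ of sessions.

Suppose that $\Gamma$ has a nontrivial finite quotient $\Delta$. Some composition factor of the regular representation $\F_q[\Delta]$ is nontrivial. If not, $\Delta$ would be a group of unitriangular matrices and hence nilpotent, whereas it is perfect. A nontrivial irreducible representation has no nonzero fixed vector. So $\U_\Gamma$ has a linear solution, and $\Cus(\N,r)=k/2$.

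Suppose that $\Gamma$ has no such quotient. Then every action of $\Gamma$ on a finite set is trivial. By Lemma \ref{group}, $\U_\Gamma$ has no entropic solution, so $\Cus(\N,r)=0$.

The promise holds in both cases, and the algorithm tells them apart. This contradicts Theorem \ref{bw}.

For $\Cas$, take a finite matroid. Deleting loops does not affect whether it is almost entropic, and the empty matroid is almost entropic. In the remaining case, Lemma \ref{matroid} and Theorem \ref{red} give a pair $(\N,r)$ with $\Cas(\N,r)=k/2$ if the matroid is almost entropic, and $\Cas(\N,r)=0$ otherwise. Theorem \ref{ya} completes the proof.
\end{pf}

By Corollary \ref{exact}, the capacity with two sources does not depend on the field. With three sources, even the existence of a code is not a property of the topology and $r$ alone.

\begin{corollary}
For every prime $p$ there are a three-source network $\N$ and a level $r$ such that $\Cus(\N,r)=0$ if $\F_q$ has characteristic $p$, and $\Cus(\N,r)=\min\{C_{min},G_{min}-r\}>0$ otherwise.
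\end{corollary}
\begin{pf}
Apply Theorem \ref{red} to $\U_\Gamma$, with $\Gamma$ cyclic of order $p$. If the characteristic is not $p$, the cyclic shift fixes no nonzero vector of $\{v\in\F_q^p:\sum_iv_i=0\}$, so there is a linear solution. In characteristic $p$, a code would give an action with exactly one fixed point on $\omega\ge2$ points, where $\omega$ is a power of $p$. But such an action forces $\omega\equiv1\pmod p$.
\end{pf}

\section{Conclusions}\label{s6}
For the keyless user secure computation of a sum, the cut-set bound is attained up to the security level $r_-$, and no code exists above $r_+\le\frac43r_-$. The two levels coincide for two sources. For three or more sources, no algorithm can determine the capacity between them on all networks, or even decide whether it is positive. This holds for perfect and for asymptotic security.

The security level in our reduction grows with the instance. We do not know whether the capacity is computable for every fixed $r$.

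\end{document}
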